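# Two Neurons per Block Suffice: Linear Mode Connectivity of Trained Deep Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Independently trained neural networks can often be joined by a straight low-loss path after their neurons are permuted. Existing proofs rely on width, and the width they require grows with both the accuracy and the depth. We show that in residual networks depth can replace width. At the standard residual scale $L^{-1/2}$, two neurons per block suffice: as the depth $L$ grows, any $k$ independently initialized networks can be permuted so that averaging their weights averages all their hidden states. This holds simultaneously for all outcomes of training at bounded distance from initialization, so it requires neither independent trained neurons nor a common optimizer or task. The residual stream must have dimension at least $k+1$, and we show that both width conditions are tight. At the mean field scale $1/L$, we prove that networks trained by gradient descent have an exactly zero barrier above a finite width that does not depend on the depth.

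## 1 INTRODUCTION AND RELATED WORK

Two runs of the same training algorithm end at distant points of a non-convex landscape. Whether the segment between them has low loss matters for understanding this landscape, and it determines whether trained models can be merged by averaging their weights.

**Linear mode connectivity up to permutation.** Given a risk $\mathcal E$, the *barrier* between $\theta^A$ and $\theta^B$ is
$$\sup_{t\in[0,1]}\ \mathcal E\big((1-t)\theta^A+t\theta^B\big)-(1-t)\mathcal E(\theta^A)-t\,\mathcal E(\theta^B).$$
Linear mode connectivity (LMC) means that it vanishes (Frankle et al., 2020). Entezari et al. (2022) conjectured that wide trained networks have almost no barrier once their neurons are suitably permuted. Stronger forms ask that hidden features interpolate linearly (Zhou et al., 2023), or that several networks be connected at once (Sharma et al., 2024).

**Width and depth.** In practice, permutations are found by pairing similar neurons (Singh and Jaggi, 2020; Ainsworth et al., 2023). Experiments indicate that width helps and depth hurts (Entezari et al., 2022; Jordan et al., 2023; Ito et al., 2025).

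**Prior theoretical explanations.** The closest work is Ferbach et al. (2024), who view neuron pairing as optimal transport between empirical measures. They prove approximate LMC for wide two-layer networks trained by SGD. For deep perceptrons with independent neurons, they reach accuracy $\varepsilon$ with widths $\tilde m_\ell\approx\varepsilon^{-\tilde m_{\ell-1}}$, a tower of exponentials in the depth. They also bound the transport cost from below, and leave open the case of trained deep networks, whose neurons need not be independent.

Zhan et al. (2025) obtain an $O(m^{-1/2})$ barrier at width $m$ in a two-layer teacher–student model. Bürgin et al. (2026) study architectures in which the symmetry is broken. To our knowledge, every general guarantee of a vanishing barrier modulo permutation lets the width diverge.

**Deep residual networks.** Residual branches are usually scaled by a factor between $1/L$ and $L^{-1/2}$. The scale $L^{-1/2}$ gives a diffusion limit and is used for feature learning at large depth (Yang et al., 2024; Bordelon et al., 2024; Marion et al., 2025). The scale $1/L$ gives a mean field limit in which each neuron moves by order one during training (Chizat, 2025).

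**Contributions.** We ask whether the width has to grow at all. For residual networks it does not.

- In Section 3, at the scale $1/L$, we prove that the barrier between two trained networks is exactly zero at a fixed finite width.
- In Section 4, we show that transpositions of neurons, which leave each network's function unchanged, can steer the averaged network through the depth.
- In Section 5, we prove the main result, Theorem 5.1: layerwise LMC of $k$ trained networks with two neurons per block, at every scale $a$ with $1/L\ll a\le L^{-1/2}$. We then show that its hypotheses are tight.

Several ingredients are borrowed. Our stability estimate adapts stochastic flow methods (Kunita, 1990) and the change of variables used for anticipating drifts (Ocone and Pardoux, 1989); Bayer et al. (2023) give related bounds by rough paths. We use standard stochastic approximation (Kushner and Yin, 2003). Contracting cells to points and then moving the points is a device from neural ODE control (Li et al., 2023; Ruiz-Balet and Zuazua, 2023). Cai et al. (2025) prove universal approximation by permuting weights, using permutations that are not symmetries of the network.

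## 2 PRELIMINARIES AND NOTATIONS

**Notations.** A neuron $z=(v,u,b)\in\mathbb R^D\times\mathbb R^D\times\mathbb R$ computes
$$\phi(h,z)=v\,\sigma(\langle u,\nu(h)\rangle+b),$$
where $\sigma$ is the activation and $\nu$ is the identity or a normalization. A network $\theta=(z_{\ell,i})$ with depth $L$, block width $m$ and residual scale $a=a_L$ has hidden states
$$h_0=x\in\mathbb R^D,\qquad h_\ell=h_{\ell-1}+a\sum_{i=1}^m\phi(h_{\ell-1},z_{\ell,i}).$$
Its risk is $\mathcal E(\theta)=\mathbb E_P\,\mathcal L(h_L(x;\theta),y)$, where the inputs are bounded under $P$. A fixed embedding and a fixed linear readout can be absorbed in $x$ and $\mathcal L$.

An element $\Pi\in(\mathcal S_m)^L$ permutes the neurons inside each block. The networks $\theta$ and $\Pi\theta$ have the same hidden states. We write $\Delta$ for the probability simplex in $\mathbb R^k$ and $e_1,\dots,e_k$ for its vertices.

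**Preliminaries.** All initial neurons of all networks are i.i.d. with law $\mu$. Limits are taken as $L\to\infty$, with $m,D,k,\mu$ fixed. We use the following theorem of Leshno et al. (1993).

> **(UA)** If $g:\mathbb R\to\mathbb R$ is continuous and not a polynomial, the functions $x\mapsto g(\langle w,x\rangle+c)$ span a dense subspace of $C(X)$ for every compact $X\subset\mathbb R^n$.

## 3 LMC AT CONSTANT WIDTH IN THE MEAN FIELD SCALING

### 3.1 Background on the infinite-depth limit

**Assumption 1.** We have $a=1/(Lm)$, $\sigma=\tanh$ and $\nu=\mathrm{Id}$, and $\mu$ is uniform on $[-1,1]^{2D+1}$. The law $P$ is uniform on $n$ examples $(x_i,y_i)$ with distinct inputs, and $\mathcal L(\cdot,y)$ is $C^2$. Training consists of $K$ steps $\theta\leftarrow\theta-\gamma Lm\nabla\mathcal E(\theta)$, with $K$ and $\gamma$ fixed.

The limit dynamics sends an initial neuron $\omega$ at relative depth $s\in[0,1]$ to a trained neuron $\Gamma^K_s(\omega)$. It starts from $\Gamma^0_s=\mathrm{Id}$. Given $\Gamma^K$, set $F(s,h)=\int\phi(h,\Gamma^K_s(\omega))\,d\mu(\omega)$ and solve
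$$\dot h_i=F(s,h_i),\quad h_i(0)=x_i,\qquad \dot q_i=-\partial_hF(s,h_i)^\top q_i,\quad q_i(1)=\nabla\mathcal L(h_i(1),y_i).$$
Then define
$$\Psi^K_s(z)=\frac1n\sum_i\langle q_i(s),\phi(h_i(s),z)\rangle,\qquad \Gamma^{K+1}_s=(\mathrm{Id}-\gamma\nabla\Psi^K_s)\circ\Gamma^K_s .$$
These maps are continuous in $s$ and do not depend on $m$.

Suppose that $\phi$, its differential and the loss gradients are Lipschitz, and that $\mu$ is sub-Gaussian. Theorem 1 of Chizat (2025) then states that, in probability,
$$\max_{\ell,i}\big|z_{\ell,i}-\Gamma^K_{(\ell-1)/L}(\omega_{\ell,i})\big|=O\big(L^{-1}+(Lm)^{-1/2}\big),\tag{1}$$
where $\omega_{\ell,i}$ is the initial value of the trained neuron $z_{\ell,i}$. Under Assumption 1, induction on $K$ bounds all weights, states and adjoints independently of $L$ and $m$. We may therefore modify $\phi$ and $\mathcal L$ outside a compact set, and (1) applies.

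### 3.2 Proving an exactly zero barrier

> **Theorem 3.1.** Under Assumption 1, suppose that $q_i(1)\neq0$ for some $i$ after $K$ steps. There exist $m_0$ and $c>0$ such that the following holds for each fixed $m\ge m_0$, with probability tending to one as $L\to\infty$. Two independently trained networks admit $\Pi\in(\mathcal S_m)^L$ such that, for all $t\in[0,1]$,
> $$\mathcal E\big((1-t)\theta^A+t\,\Pi\theta^B\big)\le(1-t)\mathcal E(\theta^A)+t\,\mathcal E(\theta^B)-c\,t(1-t).$$

**Discussion.** The proof is in Appendix D. The condition on $q_i$ always holds for cross-entropy. For the square loss, it says that the limiting training error is not exactly zero.

The threshold $m_0$ depends on the task and the training schedule, but on neither the depth nor an error tolerance. Paired neurons stay a positive distance apart at fixed width. The proof absorbs the resulting error by transporting some neurons along directions in which $\Psi^K_s$ is strictly convex.

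## 4 GENERAL STRATEGY AT LARGER RESIDUAL SCALES

### 4.1 Assumptions

**Assumption 2.** The activation $\sigma$ is not a polynomial, and $\nu:\mathbb R^D\to\mathbb R^D$ is injective. Both are $C^3$ with bounded derivatives of orders one to three, and at least one of them is bounded.

This covers tanh without normalization. It also covers GELU or SiLU with RMS normalization, $\nu(h)=h/\sqrt{|h|^2/D+\epsilon_0}$ with $\epsilon_0>0$.

**Assumption 3.** The law $\mu$ has full support and finite moments of all orders, and is invariant under $v\mapsto-v$. The scale satisfies $aL\to\infty$ and $a^2L\le1$.

Consider $k$ initializations $\theta^1_0,\dots,\theta^k_0$. We call $\Theta=(\theta^1,\dots,\theta^k)$ **$R$-admissible** if no neuron has moved by more than $R$ and
$$\|\theta^j-\theta^j_0\|_2\le\frac{R}{a\sqrt L}\qquad\text{for all }j .$$
For $a=L^{-1/2}$, this just says $\|\theta^j-\theta^j_0\|_2\le R$. Such a displacement can change the hidden states by order one. It may depend arbitrarily on all the initial weights.

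Let $Z=(z^j_i)_{j\le k,\,i\le m}$ list the neurons of one block in all $k$ networks. The averaged block is
$$G(\lambda,h;Z)=\sum_{i=1}^m\phi\Big(h,\sum_j\lambda_jz^j_i\Big),\qquad\lambda\in\Delta .$$
We write $Z_\ell$ for the initial value of block $\ell$ and $Z_\ell+U_\ell$ for its value in $\Theta$.

### 4.2 Stability of the unpermuted average

Let $H_{\ell,\ell'}(\lambda,h)$ be the result of passing $h$ through blocks $\ell+1,\dots,\ell'$ of $\sum_j\lambda_j\theta^j$.

> **Lemma 4.1.** For each $\delta>0$ there are events, depending only on the initialization and of probability at least $1-\delta$ for large $L$, with the following property. For all $R,r$ there is $\Lambda$, and for all $\eta>0$ there is $\kappa>0$, such that on these events, for large $L$, all $R$-admissible $\Theta$, all $\ell\le\ell'$, all $\lambda,\lambda'\in\Delta$ and all $|h|,|h'|\le r$:
>
> 1. $|H_{\ell,\ell'}(\lambda,h)|\le\Lambda$;
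> 2. $|H_{\ell,\ell'}(\lambda,h)-H_{\ell,\ell'}(\lambda',h')|\le\Lambda(|\lambda-\lambda'|+|h-h'|)$;
> 3. $|H_{\ell,\ell'}(\lambda,h)-H_{\ell,\ell'}(\lambda,h')|\ge|h-h'|/\Lambda$;
> 4. $|H_{\ell,\ell'}(\lambda,h)-h|\le\eta$ whenever $\ell'-\ell\le\kappa L$.

The unpermuted average may compute the wrong function, but it keeps distinct inputs apart. Its errors can therefore be corrected later.

### 4.3 Transpositions as controls

Let $Z^{(j)}$ be $Z$ with neurons 1 and 2 of network $j$ exchanged, and put $S_j(Z)=G(\cdot,\cdot;Z^{(j)})-G(\cdot,\cdot;Z)$. For $Z\sim\mu^{\otimes km}$, define the linear space of vector fields
$$\mathcal V=\Big\{\sum_{j=1}^k\mathbb E\,[w_j(Z)S_j(Z)]\ :\ w_j\text{ bounded and measurable}\Big\}.$$

> **Lemma 4.2.** Every continuous $f:\Delta\times\mathbb R^D\to\mathbb R^D$ that vanishes for $\lambda$ near the vertices is a locally uniform limit of elements of $\mathcal V$.

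Write $Y^f_\tau(\lambda,x)$ for the solution at time $\tau$ of $\dot y=f(\lambda,y)$, $y(0)=x$.

> **Lemma 4.3.** For each $f\in\mathcal V$ there is $T$ such that, with $N=\lceil T/a\rceil$, the following holds for all fixed $s\in[0,1)$ and $R,r,\eta>0$, with probability tending to one. There are transpositions in the $N$ blocks following block $\lfloor sL\rfloor$ such that the first $i$ of these averaged blocks map $x$ to within $\eta$ of $Y^f_{i/N}(\lambda,x)$. The bound is uniform over $i\le N$, $\lambda\in\Delta$, $|x|\le r$ and $R$-admissible $\Theta$.

Since $aL\to\infty$, we have $N=o(L)$. On the scale of the whole network, these corrections are instantaneous.

### 4.4 Correcting a flow

A *flow* is a jointly continuous family $H_{s,s'}(\lambda,\cdot)$, $0\le s\le s'\le1$, of injective maps of $\mathbb R^D$ with $H_{s,s}=\mathrm{Id}$ and $H_{s',s''}\circ H_{s,s'}=H_{s,s''}$. Its *target* is
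$$\bar H_s(\lambda,x)=\sum_j\lambda_jH_{0,s}(e_j,x).$$

A *correction scheme* consists of continuous, compactly supported fields $f_0,\dots,f_{Q-1}$ that are uniformly Lipschitz in $h$ and vanish for $\lambda$ near the vertices. The corrected trajectory starts at $x$. At each depth $s_q=q/Q$, it follows $f_q$ for a unit of auxiliary time with $s$ frozen, and then follows $H$ until $s_{q+1}$. Let $\mathrm{err}(\lambda,x)$ be the largest distance, over all $s$, from a point visited at depth $s$ to $\bar H_s(\lambda,x)$.

> **Lemma 4.4.** If $D\ge k+1$, then for every flow and every $\varepsilon>0$ there is a correction scheme with $\sup_\lambda\mathbb E_P\,\mathrm{err}(\lambda,x)^2\le\varepsilon$.

The four lemmas are proved in Appendices A to C.

## 5 LMC WITH TWO NEURONS PER BLOCK

### 5.1 Showing layerwise connectivity

> **Theorem 5.1.** Under Assumptions 2 and 3, let $k\ge2$, $m\ge2$ and $D\ge k+1$. Fix $R,\varepsilon>0$. With probability tending to one over the initializations, **every** $R$-admissible $\Theta$ admits $\Pi^1,\dots,\Pi^k\in(\mathcal S_m)^L$ such that
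> $$\sup_{\lambda\in\Delta}\ \mathbb E_P\max_{\ell\le L}\Big|h_\ell\Big(x;\sum_j\lambda_j\Pi^j\theta^j\Big)-\sum_j\lambda_jh_\ell(x;\theta^j)\Big|^2\le\varepsilon.\tag{2}$$
> The permutations only exchange neurons 1 and 2, in at most $\varepsilon L$ blocks.

> **Corollary 5.2.** In this setting, let $a=L^{-1/2}$, and let the loss be nonnegative, smooth, convex and uniformly Lipschitz in its first argument. Train each network on its own fixed finite dataset by any of the following:
>
> - gradient flow for a fixed time;
> - a fixed number of SGD steps of fixed size;
> - a fixed number of Adam steps with learning rate $O(L^{-1/2})$.
>
> Then, for any test law $P$ with bounded inputs and finite risk,
> $$\min_{\Pi^1,\dots,\Pi^k}\ \sup_{\lambda\in\Delta}\Big[\mathcal E\Big(\sum_j\lambda_j\Pi^j\theta^j\Big)-\sum_j\lambda_j\mathcal E(\theta^j)\Big]\longrightarrow0\quad\text{in probability.}$$

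**Discussion.** Both proofs are in Appendix C. One choice of permutations works on the whole convex hull, where weight averaging then approximates ensembling. Independence is used only at initialization.

The lower bound of Ferbach et al. (2024) concerns the distance between paired neurons, which here stays of order one. Our pairing is a transport plan between the initial neuron laws, chosen for the vector field it generates rather than for its cost.

### 5.2 Tightness of the hypotheses

> **Proposition 5.3.** Let $\sigma=\tanh$ and $\nu=\mathrm{Id}$, and let $\mu$ be standard Gaussian.
>
> 1. *Block width.* Let $a=L^{-1/2}$ and $m\ge1$. In each block of two untrained networks, pair the neurons so as to minimize the sum of squared distances. For some one-point dataset and convex Lipschitz loss, the barrier is at least $c>0$ with probability at least $c$, at every depth. In particular, Theorem 5.1 fails for $m=1$.
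> 2. *Scale.* For $a=1/L$, the conclusion of Theorem 5.1 fails at every fixed $m$, for suitable $R,\varepsilon,P$.
> 3. *Stream dimension.* Under Assumption 3, if $2\le D\le k$, it fails at every fixed $m$, for suitable $R,\varepsilon,P$.

The proof is in Appendix E. Thus, in this setting, with $D\ge2$ and $a=L^{-1/2}$, the conclusion of Theorem 5.1 holds if and only if $m\ge2$ and $D\ge k+1$. The third obstruction is topological and concerns the layerwise statement (2).

## 6 DISCUSSION

Linear mode connectivity modulo permutation does not require wide layers or similar neurons. In residual networks, each additional block supplies a symmetry that can be used to correct the averaged network. Since Theorem 5.1 also connects networks trained on unrelated tasks, the existence of a connecting permutation is not by itself evidence that two networks learned the same features.

The results have three limitations. The proof of Theorem 5.1 uses compactness and gives no explicit depth. It requires smooth activations, which excludes ReLU. Finally, the permutations differ from those returned by weight matching, so the results do not explain the performance of that algorithm. Finding such permutations efficiently at realistic depths is an open problem.

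## A PROOF OF LEMMA 4.1

Constants $C$ never depend on $L$. For $\lambda\in\mathbb R^k$ with $|\lambda|\le3$, Assumption 2 and the chain rule give
$$\begin{aligned}
|G|+|\partial_hG|&\le C(1+|Z|)^2,\\
|\partial_ZG|&\le C(1+|Z|)(1+|h|),\\
|\partial_\lambda G|+|\partial_Z\partial_{(\lambda,h)}G|&\le C(1+|Z|)^2(1+|h|)^2,\\
|\partial_\lambda^i\partial_h^jG|&\le C(1+|Z|)^4(1+|h|)^i\qquad(i+j\le3).
\end{aligned}\tag{3}$$
Flipping all output weights shows that $\mathbb E\,G(\lambda,h;Z_\ell)=0$.

### A.1 The untrained network on short intervals

Fix an integer $16\le Q\le L$ and set $\rho=Q^2$. In this appendix, only constants written $C_Q$ depend on $Q$.

Use the coordinates $\zeta=(\rho\lambda,h)\in\mathbb R^{k+D}$. Let $\chi$ be a smooth cutoff equal to one on the ball of radius 2 and supported in the ball of radius 3. Define
$$g_\ell(\zeta)=\chi(\zeta/\rho)\,\big(0,G(\lambda,h;Z_\ell)\big),\qquad T_\ell=\mathrm{Id}+ag_\ell .$$
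The fields $g_\ell$ are independent and centered. Rescaling $\lambda$ cancels the factors $1+|h|$ in the last line of (3), so $\|g_\ell\|_{C^3}\le C(1+|Z_\ell|)^4$. On the convex set $\mathcal D=\{\lambda\in\Delta,\ |h|\le\rho\}$, the map $T_\ell$ is the untrained averaged block.

Cut the depth at the points $\lfloor qL/Q\rfloor$. Each piece has at most $2L/Q$ blocks. On a given piece, let $\Phi_\ell$ be the composition of its maps $T_i$ up to block $\ell$, with $\Phi=\mathrm{Id}$ at the left endpoint.

For fixed $\zeta$ and $0\le j\le3$, the process $X^j_\ell=\partial^j_\zeta(\Phi_\ell-\mathrm{Id})(\zeta)$ is a martingale started at zero. Its increment $a\,\partial_\zeta^j(g_\ell\circ\Phi_{\ell-1})(\zeta)$ has norm at most
$$Ca\|g_\ell\|_{C^3}\Big(1+|X^j_{\ell-1}|+\sum_{1\le i<j}|X^i_{\ell-1}|^3\Big).$$
For $p\ge2$, Burkholder's inequality bounds the squared $L^p$ norm of the running maximum by $C_p$ times the sum of the squared $L^p$ norms of the increments. The field $g_\ell$ is independent of the past, and $a^2\cdot 2L/Q\le2/Q$. Induction on $j$ and the discrete Grönwall inequality therefore give
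$$\big\|\max_\ell|X^j_\ell|\big\|_{L^p}\le C_pQ^{-1/2}\qquad\text{for all }p\ge2.$$

The map $\Phi_\ell-\mathrm{Id}$ vanishes outside the ball of radius $3\rho$. For $p>k+D$, the Sobolev embedding $W^{3,p}(\mathbb R^{k+D})\subset C_b^2$ yields
$$\mathbb E\max_\ell\|\Phi_\ell-\mathrm{Id}\|_{C^2}^p\le C_p\,\rho^{k+D}Q^{-p/2}.$$
Take $p=8(k+D)+12$. By Markov's inequality and a union bound, the event
$$\|\Phi_\ell-\mathrm{Id}\|_{C^2}\le Q^{-1/4}\quad\text{at all blocks of all }Q\text{ pieces}\tag{4}$$
fails with probability at most $CQ^{-2}$.

The event of the lemma is that (4) holds for all $Q_0\le Q\le L$ and that
$$\frac1L\sum_\ell(1+|Z_\ell|)^8\le2\,\mathbb E(1+|Z_1|)^8.\tag{5}$$
Its probability is at least $1-\delta$ when $Q_0=Q_0(\delta)$ and $L$ are large.

### A.2 The effect of training

We now argue deterministically, and allow constants to depend on $R$. Put $p_\ell=a(1+|Z_\ell|)^2|U_\ell|$. By admissibility, (5) and Hölder's inequality, every set $I$ of blocks satisfies
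$$\sum_{\ell\in I}p_\ell\le C(|I|/L)^{1/4}.\tag{6}$$
Since $|U_\ell|\le C$, (3) shows that on $\mathcal D$ the trained block equals $T_\ell+\xi_\ell$, where
$$|\xi_\ell(\zeta)|\le Cp_\ell(1+|h|),\qquad\mathrm{Lip}(\xi_\ell)\le C_Qp_\ell .$$

By (4), $\Phi_\ell$ is a global diffeomorphism. Its inverse is within $Q^{-1/4}$ of the identity, with first and second derivatives bounded by 2 and 4. Also $T_\ell=\Phi_\ell\circ\Phi_{\ell-1}^{-1}$ is 3-Lipschitz.

For a trained trajectory $\zeta_\ell$, set $y_\ell=\Phi_\ell^{-1}(\zeta_\ell)$. While $\zeta_{\ell-1}\in\mathcal D$, we have $y_\ell-y_{\ell-1}=\Xi_\ell(\zeta_{\ell-1})$, where
$$\Xi_\ell=\Phi_\ell^{-1}\circ(T_\ell+\xi_\ell)-\Phi_\ell^{-1}\circ T_\ell=\Big(\int_0^1\partial\Phi_\ell^{-1}(T_\ell+\tau\xi_\ell)\,d\tau\Big)\xi_\ell .$$
Thus $|\Xi_\ell|\le2|\xi_\ell|$ and $\mathrm{Lip}(\Xi_\ell)\le C_Qp_\ell$ on $\mathcal D$. Within one piece, up to and including the first exit from $\mathcal D$,
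$$|h_{\ell'}-h_\ell|\le2Q^{-1/4}+C\sum_{\ell<i\le\ell'}p_i(1+|h_{i-1}|).\tag{7}$$

Sum (7) over the pieces and apply Grönwall's inequality with (6). A trajectory started at any block with $|h|\le r$ remains bounded by $C(1+r+2Q)$. Fix $Q\ge Q_0$ so that this is less than $\rho=Q^2$. Then no exit occurs, which proves item 1.

For two such trajectories, each block multiplies $|y_\ell-y'_\ell|$ by a factor in $[1-C_Qp_\ell,\,1+C_Qp_\ell]$. By (6), $\sum p_\ell\le C$ and $\max p_\ell\to0$. The changes of variables cost a bounded factor on each of the $Q$ pieces. This proves items 2 and 3.

Finally, apply (7) with another integer $Q'\ge Q$. If $\kappa\le1/(2Q')$ and $L$ is large, any $\kappa L$ consecutive blocks lie in at most two pieces. The displacement is then at most $4Q'^{-1/4}+C(1+\Lambda)\kappa^{1/4}$. Taking $Q'$ large and then $\kappa$ small proves item 4. ∎

## B PROOFS ABOUT TRANSPOSITIONS

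### B.1 Proof of Lemma 4.2

Let $\overline{\mathcal V}$ be the closure of $\mathcal V$ for locally uniform convergence. The map $Z\mapsto S_j(Z)$ is continuous and $\mu$ has full support. Taking for $w_j$ the normalized indicators of shrinking balls shows that $S_j(Z)\in\overline{\mathcal V}$ for every $Z$.

Fix $i\ne j$. Choose $Z$ with all output weights zero, except that neuron 1 of network $i$ has output weight $v$. Give neuron 1 of each network $l$ arbitrary input weights $(u_l,b_l)$, and give neuron 2 of network $j$ the input weights $(u_j,b_j+\eta)$. Then
$$S_j(Z)=\lambda_iv\,[\sigma(y+\eta\lambda_j)-\sigma(y)],\qquad y=\sum_l\lambda_l\big(\langle u_l,\nu(h)\rangle+b_l\big).$$
Dividing by $\eta$ and letting $\eta\to0$ gives $\lambda_i\lambda_j\,v\,\sigma'(y)\in\overline{\mathcal V}$.

Because $\sum_l\lambda_l=1$, the quantity $y$ is an arbitrary affine function of $(\lambda_l\nu(h),\lambda_l)_{l\le k}$. This vector depends continuously and injectively on $(\lambda,h)$. By (UA) applied to $\sigma'$, we get $\lambda_i\lambda_jg\in\overline{\mathcal V}$ for every continuous field $g$.

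Summing over $i\neq j$ gives $(1-|\lambda|^2)g\in\overline{\mathcal V}$. The factor $1-|\lambda|^2$ vanishes only at the vertices, so $f$ has this form. ∎

### B.2 Proof of Lemma 4.3

Write $f=\sum_j\mathbb E[w_jS_j]$. Since $Z^{(j)}$ and $Z$ have the same law, $\mathbb ES_j=0$. We may therefore add constants to the $w_j$ and assume $w_j\ge0$. Set $T=1+\sum_j\sup w_j$, and renumber the blocks of the window $1,\dots,N$.

Independently in each block $\ell$, perform at most one transposition, choosing network $j$ with probability $w_j(Z_\ell)/(aN)$. Let $G_\ell$ be the resulting averaged block with the initial weights, and $G'_\ell$ the one with the trained weights. The $G_\ell$ are i.i.d., and
$$a\,\mathbb EG_\ell=f/N .$$

By (3), $f$ is bounded, Lipschitz in $h$ and locally Lipschitz in $(\lambda,h)$. The Euler iterates
$$y_0=x,\qquad y_i=y_{i-1}+f(\lambda,y_{i-1})/N$$
are thus uniformly bounded and uniformly Lipschitz in $(\lambda,x)$ for $|x|\le r$. They differ from $Y^f_{i/N}$ by $O(1/N)$. The sums
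$$M_i(\lambda,x)=\sum_{\ell\le i}(aG_\ell-f/N)(\lambda,y_{\ell-1})$$
have independent centered terms. Doob's inequality gives $\mathbb E\max_i|M_i(\lambda,x)|^2\le Ca^2N\to0$.

By the law of large numbers, $a\sum_{\ell\le N}(1+|Z_\ell|)^2\le C$ with probability tending to one. On that event, all $M_i$ are $C$-Lipschitz in $(\lambda,x)$. A finite net then shows that $\sup_{i,\lambda,x}|M_i|\to0$ in probability.

The true states satisfy
$$h_i-y_i=a\sum_{\ell\le i}\big[G'_\ell(\lambda,h_{\ell-1})-G'_\ell(\lambda,y_{\ell-1})\big]+a\sum_{\ell\le i}(G'_\ell-G_\ell)(\lambda,y_{\ell-1})+M_i .$$
On the same event, uniformly over admissible $\Theta$, we have $a\sum_\ell\mathrm{Lip}_h(G'_\ell)\le C$. By Cauchy–Schwarz, the middle term is at most
$$Ca\sum_\ell(1+|Z_\ell|)|U_\ell|\le C(aL)^{-1/2}\to0 .$$
Grönwall's inequality gives the required approximation with probability tending to one over the initialization and the random transpositions. In particular, suitable transpositions exist with probability tending to one over the initialization. ∎

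## C PROOF OF LMC WITH TWO NEURONS PER BLOCK

### C.1 Proof of Lemma 4.4

Let $X$ be a closed ball centered at zero whose interior contains the support of the inputs. Let $\rho$ bound $|H_{0,s}|$ on $\Delta\times X$, and let $\rho'$ bound $|H_{s,s'}(\lambda,h)|$ for $|h|\le\rho+2$.

All our fields will be supported in $\{|h|\le\rho+2\}$. Every point of a corrected trajectory is then the image under $H$ of a point of that ball, so $\mathrm{err}\le\rho+\rho'$. It suffices to obtain, for each $\eta\in(0,1/3)$, the bound $\mathrm{err}\le6\eta$ for all $\lambda$ on a set of inputs of probability at least $1-\eta$.

**Step 1: cells.** Take a fine grid whose hyperplanes are $P$-null, and shrink its cubes slightly. This gives disjoint closed cubes $C_1,\dots,C_n$ in the interior of $X$, with centers $x_i$ and total mass at least $1-\eta$. We choose the grid so that every $H_{0,s}(\lambda,\cdot)$, and hence every $\bar H_s(\lambda,\cdot)$, oscillates by at most $\eta$ on each cube.

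Choose also a closed neighborhood $\mathcal N\subset\Delta$ of the vertices such that $|H_{0,s}-\bar H_s|\le\eta$ on $\mathcal N\times X$ for all $s$. Put
$$A=(\{0\}\times\Delta)\cup([0,1]\times\mathcal N).$$

**Step 2: paths without collisions.** We construct continuous maps $c_i:[0,1]\times\Delta\to\mathbb R^D$, pairwise distinct at every point, such that
$$c_i(s,\lambda)=H_{0,s}(\lambda,x_i)\ \text{ on }A,\qquad|c_i(s,\lambda)-\bar H_s(\lambda,x_i)|\le2\eta\ \text{ everywhere}.$$

Let $c_i^0$ be $\bar H_s(\lambda,x_i)$ plus the projection of $(H_{0,s}-\bar H_s)(\lambda,x_i)$ onto the ball of radius $\eta$. It equals $H_{0,s}(\lambda,x_i)$ on $A$. By injectivity and compactness, the $c_i^0$ are more than $2\delta_0$ apart on an open neighborhood $O$ of $A$, for some $0<\delta_0\le\eta$.

Approximate each $c_i^0$ by a polynomial map. The set $[0,1]\times\Delta$ has dimension $k<D$, so the difference of any two of these maps has a Lebesgue-null image. Adding generic small constant vectors therefore gives maps $\tilde c_i$ that never collide and are within $\delta_0$ of $c_i^0$.

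Set $c_i=\psi c_i^0+(1-\psi)\tilde c_i$, where $\psi$ is continuous with values in $[0,1]$, equals one on $A$ and vanishes outside $O$. There is no collision in $O$, by the separation of the $c_i^0$. There is none outside $O$, where $c_i=\tilde c_i$.

**Step 3: tracking the centers.** Choose $0<\delta\le\eta$ so that the $c_i$ are always at least $10\delta$ apart. Choose $Q$ so that, over any depth interval of length at most $1/Q$, each $c_i$ moves by at most $\delta$ and $H$ moves each point of $\{|h|\le\rho+2\}$ by at most $\delta$.

Let $\beta$ be a Lipschitz function equal to one on the ball of radius $2\delta$ and supported in the ball of radius $4\delta$. For $q\ge1$, set
$$d_{q,i}(\lambda)=c_i(s_q,\lambda)-H_{s_{q-1},s_q}\big(\lambda,c_i(s_{q-1},\lambda)\big),$$
$$f_q(\lambda,h)=\sum_i\beta\big(h-c_i(s_q,\lambda)\big)\,d_{q,i}(\lambda).$$
We have $|d_{q,i}|\le2\delta$, and $d_{q,i}=0$ on $\mathcal N$ by the flow property.

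Take $f_0=0$ for the moment. By induction, the trajectory from $x_i$ is at $c_i(s_q,\lambda)$ after correction $q$. It is always within $2\delta$ of $c_i(s,\lambda)$, hence within $4\eta$ of $\bar H_s(\lambda,x_i)$. By continuity and compactness, there is $\delta_1>0$ such that, for all $\lambda$, every trajectory started within $\delta_1$ of $x_i$ stays within $5\eta$ of $\bar H_s(\lambda,x_i)$.

**Step 4: contracting the cells.** Set
$$f_0(\lambda,h)=-M\psi_0(\lambda)\sum_i\beta_i(h)(h-x_i).$$
Here the $\beta_i$ are Lipschitz, have disjoint supports in $X$ and equal one on $C_i$. The continuous function $\psi_0:\Delta\to[0,1]$ vanishes near the vertices and equals one outside $\mathcal N$. The constant $M$ satisfies $e^{-M}\operatorname{diam}C_i<\delta_1$.

For $x\in C_i$, this first correction stays inside $C_i$. If $\lambda\notin\mathcal N$, it ends within $\delta_1$ of $x_i$, so $\mathrm{err}\le6\eta$. If $\lambda\in\mathcal N$, all later corrections vanish. The trajectory is then $H_{0,s}(\lambda,x')$ for some $x'\in C_i$, so $\mathrm{err}\le2\eta$. ∎

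### C.2 Proof of Theorem 5.1

Suppose that the conclusion fails with probability at least $2\delta$ for infinitely many $L$.

Let $\mathcal V_0$ be a countable subset of $\mathcal V$ that is dense for locally uniform convergence. Enumerate the instances of Lemma 4.3 with $f\in\mathcal V_0$ and rational $s,r,\eta$. If $n_L\to\infty$ slowly enough, the first $n_L$ of them hold simultaneously with probability tending to one.

For infinitely many $L$, we can therefore fix an initialization that satisfies these $n_L$ conclusions and lies in the event of Lemma 4.1, together with an admissible $\Theta$ for which the theorem fails. The rest of the argument is deterministic.

By Lemma 4.1, the maps
$$(s,s',\lambda,h)\mapsto H_{\lfloor sL\rfloor,\lfloor s'L\rfloor}(\lambda,h)$$
are locally bounded and asymptotically equicontinuous. Items 1 and 4 control the dependence on $s'$, and items 2 and 4 control the dependence on $s$. By Arzelà–Ascoli, a subsequence converges locally uniformly. The limit $H$ is injective in $h$ by item 3, so it is a flow. In particular,
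$$\max_{\ell\le L}\Big|\sum_j\lambda_jh_\ell(x;\theta^j)-\bar H_{\ell/L}(\lambda,x)\Big|\to0$$
uniformly in $\lambda$ and bounded $x$.

Apply Lemma 4.4 to $H$ with tolerance $\varepsilon/4$. By Lemma 4.2, each $f_q$ is a locally uniform limit of elements of $\mathcal V_0$. Their flows converge locally uniformly to that of $f_q$, by Grönwall's inequality. Since $Q$ is finite, we can replace each $f_q$ by some $\tilde f_q\in\mathcal V_0$ while keeping $\sup_\lambda\mathbb E_P\,\mathrm{err}^2\le\varepsilon/2$.

After each block $\lfloor s_qL\rfloor$, use the transpositions that Lemma 4.3 provides for $\tilde f_q$. Leave all other blocks unpermuted. The $Q$ windows have length $o(L)$, so for large $L$ they are disjoint and contain fewer than $\varepsilon L$ blocks.

The averaged network alternates between these windows and $Q$ unpermuted stretches. In a window, its states follow the flow of $\tilde f_q$ to any prescribed accuracy on any prescribed ball, once $L$ is large. In the next stretch, its maps converge locally uniformly to $H_{s_q,s}$. Composing these $2Q$ approximations shows that all its hidden states can be made arbitrarily close to the corrected trajectory, uniformly in $\lambda$ and bounded $x$. Hence (2) holds for large $L$ in the subsequence, a contradiction. ∎

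### C.3 Proof of Corollary 5.2

By convexity and Lipschitz continuity of the loss, (2) bounds the barrier by $C\sqrt\varepsilon$. It remains to check that each $\|\theta^j-\theta_0^j\|_2$ is bounded in probability.

*Gradient flow.* The energy identity gives $\|\theta(T)-\theta(0)\|_2^2\le T\,\mathcal E_{\rm train}(\theta(0))$. The right side has bounded expectation, because the initial states form a martingale with $\mathbb E|h_L|^2\le|x|^2+Ca^2L$.

*SGD.* On the event of Lemma 4.1, consider any network within distance $R$ of its initialization. By items 1 and 2 and (3), the gradient of a sample loss with respect to block $\ell$ has norm at most $C_Ra(1+|Z_\ell|)$. By (5), the full gradient has norm at most $C_R$. Induction over the steps gives a radius independent of $L$.

*Adam.* Over a fixed number of steps, each coordinate moves by at most a constant times the learning rate, and there are $O(L)$ coordinates. ∎

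## D PROOF OF THEOREM 3.1

We write $\Gamma_s$ and $\Psi_s$ for $\Gamma_s^K$ and $\Psi_s^K$. All states below stay in a fixed ball, and $C^1$ norms in $h$ are taken on that ball.

**Step 1: a convex direction.** Fix $s_0\in(0,1)$. Each update map composing $\Gamma_{s_0}$ is real analytic, and its Jacobian tends to the identity as $b\to\infty$ with $(v,u)$ fixed. It is therefore a local diffeomorphism on a dense open set. Consequently, the image under $\Gamma_{s_0}$ of the open cube contains a nonempty open set $O$.

The states $h_i(s_0)$ are distinct and some $q_i(s_0)$ is nonzero, by uniqueness for ODEs. By (UA), the analytic function
$$\partial_b\nabla_v\Psi_{s_0}=\frac1n\sum_iq_i(s_0)\,\sigma'(\langle u,h_i(s_0)\rangle+b)$$
is not identically zero. It is thus nonzero at some point of $O$. Since $\nabla_v^2\Psi_{s_0}=0$, the Hessian of $\Psi_{s_0}$ has a positive eigenvalue there.

Take two nearby points of $O$ along the corresponding eigenvector, and preimages of them in the open cube. By continuity, there are disjoint congruent balls $B_1,B_2$ around these preimages, an interval $J$ around $s_0$, and $c_1>0$ such that
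$$\Psi_s\big((1-t)z+tz'\big)-(1-t)\Psi_s(z)-t\Psi_s(z')\le-c_1t(1-t)\tag{8}$$
for all $s\in J$, $z\in\Gamma_s(B_1)$, $z'\in\Gamma_s(B_2)$ and $t\in[0,1]$. The same holds with $B_1$ and $B_2$ exchanged.

**Step 2: the pairing.** For $s\in J$, let $\tau_s$ exchange $B_1$ and $B_2$ by translation and fix all other points. For $s\notin J$, let $\tau_s=\mathrm{Id}$. Both maps preserve $\mu$.

In the block at depth $s=(\ell-1)/L$, choose a permutation $\pi$ minimizing $\sum_i|\tau_s(\omega^A_{\ell,i})-\omega^B_{\ell,\pi(i)}|$. Let $\varpi_{m,s}$ be the law of a uniformly chosen matched pair of initial neurons. Both its marginals are $\mu$. Empirical measures of $\mu$ converge in Wasserstein distance, so
$$\sup_s\int|\tau_s(\omega)-\omega'|\,d\varpi_{m,s}\longrightarrow0\qquad(m\to\infty).\tag{9}$$
Write $\varpi_{\infty,s}=(\mathrm{Id},\tau_s)_\#\mu$.

Replace each trained neuron by its limit in (1). The mean field of the interpolated block is then $F+g_{m,t}$, where, with $z=\Gamma_s(\omega)$ and $z'=\Gamma_s(\omega')$,
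$$g_{m,t}(s,h)=\int\big[\phi(h,(1-t)z+tz')-(1-t)\phi(h,z)-t\phi(h,z')\big]\,d\varpi_{m,s}.$$
By Taylor's formula, the integrand divided by $t(1-t)$ extends continuously to all $t\in[0,1]$, as does its derivative in $h$. Hence (9) gives
$$\sup_s\|g_{m,t}(s,\cdot)-g_{\infty,t}(s,\cdot)\|_{C^1}\le\epsilon_m\,t(1-t),\qquad\epsilon_m\to0.$$
Moreover, $g_{\infty,t}$ vanishes for $s\notin J$ and has $C^1$ norm at most $Ct(1-t)$ for $s\in J$.

**Step 3: the limiting risk.** Let $\mathcal R(F)$ be the risk of the ODE with field $F$. Put $[g]=\int_0^1\|g(s,\cdot)\|_{C^1}ds$. Adding $g$ to $F$ changes $h_i$ by some $d_i=O([g])$ satisfying
$$\dot d_i=\partial_hF(s,h_i)d_i+g(s,h_i)+O\big(|d_i|^2+\|g(s,\cdot)\|_{C^1}|d_i|\big).$$
Pairing with the adjoint $q_i$ gives
$$\mathcal R(F+g)=\mathcal R(F)+\frac1n\sum_i\int_0^1\langle q_i(s),g(s,h_i(s))\rangle\,ds+O([g]^2).$$
By (8),
$$\mathcal R(F+g_{m,t})-\mathcal R(F)\le t(1-t)\big[-2c_1\mu(B_1)|J|+C\epsilon_m+C(|J|+\epsilon_m)^2\big].$$
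Shrink $J$, and then choose $m_0$ large. For all $m\ge m_0$, the bracket is at most $-2c$, for some $c>0$.

**Step 4: finite depth.** Fix $m\ge m_0$. With the limiting neurons, the blocks are independent, bounded and uniformly Lipschitz, and their mean is piecewise continuous in $s$. Compare them with the Euler scheme using Doob's and Grönwall's inequalities, as in Appendix B.2, and then apply (1). For each $t$, this gives
$$E_L(t):=\mathcal E\big((1-t)\theta^A+t\Pi\theta^B\big)\longrightarrow E(t):=\mathcal R(F+g_{m,t})$$
in probability.

The weights are bounded and $aLm=1$, so $E_L'$ and $E_L''$ are bounded independently of $L$. The convergence therefore holds in $C^1[0,1]$. It follows that $E_L-E$ differs from its chord by at most $c\,t(1-t)$, with probability tending to one. Since $E(0)=E(1)=\mathcal R(F)$, Step 3 concludes the proof. ∎

## E PROOF OF PROPOSITION 5.3

**Item 1.** Take $x=0$, and break ties between pairings by a fixed order. Flipping all output weights of a block, in both networks, preserves their law and the pairing and negates the increments. The states of $A$, of $B$ and of the midpoint are therefore martingales, with fourth moments bounded independently of $L$.

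Let $X_\ell$ be the first coordinate of the midpoint's state minus the average of the two other states. Its increment is $L^{-1/2}I_\pi$, where $\pi$ is the chosen pairing. For fixed $\pi$ and fixed incoming states, $I_\pi$ is analytic in the block's weights. It is not identically zero, because the coefficient of the first output coordinate of a neuron of $A$ is strictly increasing in its partner's bias.

Hence $\mathbb E\min_\pi I_\pi^2>0$. This expectation is continuous in the incoming states, so it is bounded below on bounded sets. By Doob's inequality, the three states stay in a fixed ball with probability at least $1/2$. We obtain
$$\mathbb EX_L=0,\qquad\mathbb EX_L^2\ge c,\qquad\mathbb EX_L^4\le C.$$
Hölder's inequality bounds $\mathbb E(X_L)_+=\mathbb E|X_L|/2$ from below. The Paley–Zygmund inequality then gives $\mathbb P(X_L\ge c')\ge c'$.

Use the absolute loss on the first coordinate. Choose a label so negative that all three outputs exceed it with probability at least $1-c'/2$. On that event, the barrier is at least $X_L$.

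**Item 2.** Take $x=0$ and a unit vector $e$. With probability tending to one, both initializations satisfy $L^{-1}\sum_{\ell,i}|v_{\ell,i}|\le C_1$. Add $(\alpha e,0,\beta)$ to every neuron of $A$ and subtract it from every neuron of $B$. This is admissible for a fixed $R$.

Under any permutations, the shifts cancel at the midpoint, whose output has norm at most $C_1$. The states of $A$ and $B$ are bounded by $C_1+m\alpha$. Given $\alpha$, choose $\beta$ so large that, with probability tending to one, nine tenths of the initial neurons of each network satisfy $|u|(C_1+m\alpha)+|b|\le\beta-2$. Both outputs then have a component along $e$ of at least $m\alpha/2-C_1$. For large $\alpha$, this contradicts (2).

**Item 3.** Let $p_0,\dots,p_D$ be the vertices of a simplex $\Sigma\subset\mathbb R^D$ with zero in its interior. Let the input be uniform on $\{p_0,0\}$. Since $D\ge2$, each edge $[p_0,p_j]$ avoids zero. Choose a compactly supported Lipschitz field equal to $p_j-p_0$ on that edge and vanishing near zero.

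By (UA) and the argument with normalized indicators in Appendix B.1, this field can be approximated on a large ball by
$$F_j(h)=\mathbb E\big[w_j(u,b)\,\sigma(\langle u,h\rangle+b)\big],$$
with $w_j$ bounded and $\mathbb R^D$-valued. In the first $N=\lceil\tau L\rceil$ blocks of network $j\le D$, add $w_j(u,b)/(aN)$ to the output weight of neuron 1. This is admissible for large $L$, with $R=C/\sqrt\tau$.

These blocks are independent with mean increment $F_j/N$, and their accumulated martingale part has second moment $O(\tau+1/N)$. By Doob's and Grönwall's inequalities, for small $\tau$ the following holds with probability at least $1/2$. In every network $j\le D$, the difference between the states of the two inputs is uniformly as close as we wish to $(1-s)p_0+sp_j$, where $s=\ell/N\le1$.

Now take any permutations, and any $\lambda$ supported on the first $D$ networks. With probability tending to one, every residual branch has Lipschitz constant at most $Ca\max_\ell(1+|Z_\ell|)^2<1$. The difference between the two states of the averaged network, interpolated linearly between blocks, therefore never vanishes.

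This difference is continuous in $(s,\lambda)$ and equals $p_0$ at $s=0$. It thus defines a continuous map $\Sigma\to\mathbb R^D\setminus\{0\}$ of the variable $(1-s)p_0+s\sum_j\lambda_jp_j$. If (2) held with small $\varepsilon$, this map would be within $\operatorname{dist}(0,\partial\Sigma)$ of the identity. Brouwer's theorem would then give it a zero, a contradiction. ∎
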